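# Exact rates for Bayesian unsupervised trees and forests over anisotropic Besov spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Ma (2024) proved that the optional Pólya tree and the Dirichlet tree prior are minimax, up to an unspecified logarithmic factor, when the square root of the density lies in an anisotropic Besov space with a common integrability index $p\ge2$. We allow each direction its own smoothness $\sigma_l$ and its own index $p_l\in[1,\infty]$, and prove matching upper and lower bounds for the posterior. The rate is governed by $\kappa=\sum_l\sigma_l^{-1}(1/p_l-1/2)_+$. For $\kappa<1$, it is exactly $(\log n/n)^{\bar\sigma/(2\bar\sigma+d)}$, including the logarithm. For $\kappa>1$, we find its exponent, and show that both priors miss the minimax rate by a power of $n$ as soon as some $p_l$ exceeds 2. We also find the exponent of a Bayesian forest with $J$ trees, for every $J$. In the range where one tree is suboptimal, each additional tree strictly improves the exponent, no fixed number of trees is enough, and a geometric prior on $J$ is adaptively minimax up to logarithms.

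**Keywords:** Density Estimation, Bayesian Trees and Forests, Anisotropic Besov Spaces, Posterior Concentration, Lower Bounds

## 1. Introduction

A multivariate density can be regular in very different ways along different coordinates. It may vary gently everywhere in one direction, while its variation in another is concentrated in narrow spikes. Recursive partitions seem well suited to such densities, because the size and shape of their cells can change with the location. This paper determines how far that ability extends.

For Bayesian density estimation, Liu et al. (2023) reduced the concentration rate of the Dirichlet tree prior to an approximation rate. Liu and Ma (2024, Theorem 1) treated this prior and the optional Pólya tree over anisotropic Besov spaces. They obtained the classical rate $n^{-\bar\sigma/(2\bar\sigma+d)}$ up to a power of $\log n$, where $\bar\sigma$ is the harmonic mean of the smoothness parameters. Their definition of the space permits an index $p_l$ for each direction, but their theorem assumes a common index $p\ge2$. For Bayesian regression forests, Jeong and Ročková (2023) proved near-minimax rates over piecewise anisotropic Hölder classes.

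Penalized dyadic trees attain the classical rate, up to logarithms, on parts of the inhomogeneous scale (Donoho, 1997; Klemelä, 2009). Akakpo (2012) removed the logarithm for $L^2$ loss and a common index with $\bar\sigma/d>1/p-1/2$. Xu et al. (2026) studied empirical risk minimizing trees over piecewise sparse Besov spaces, again with a common index. For unequal indices, the most complete theory concerns kernel estimators (Kerkyacharian et al., 2001; Goldenshluger and Lepski, 2014; Lepski, 2015). It shows that a large index in one direction can compensate for a small index in another. On the negative side, single trees are inefficient for additive functions (Tan et al., 2022), and Bayesian CART loses a logarithm in the supremum norm (Castillo and Ročková, 2021).

We improve the theorem of Liu and Ma in three ways. First, we extend it to all indices with $\kappa<1$ and identify the logarithmic factor, which we prove to be necessary. Second, we determine the rate beyond this range. There a single tree gains nothing from integrability above 2, so it cannot make the compensation available to kernel estimators. Third, we determine how much of the loss is recovered by $J$ trees.

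For example, let $d=4$, and let the root density be bounded, of bounded variation in three coordinates, and Lipschitz in the fourth. Up to logarithms, the rates are
$$
n^{-1/7}\ \text{ for one tree},\qquad n^{-J/(6J+1)}\ \text{ for $J$ trees},\qquad n^{-1/6}\ \text{ for the minimax risk}.
$$

We use the following notation. The sample space is $\Omega=[0,1)^d$, with Lebesgue measure $\mu$. The data $\mathcal Y_n$ are $n$ independent draws from $f_0$, and $g=\sqrt{f_0}$. The Hellinger distance is $\rho(f,f')=\|\sqrt f-\sqrt{f'}\|_2$. Positive constants $c,C$ may change from line to line. They depend only on $d$ and on the parameters of the class and the prior, all of which are fixed.

Section 2 defines the function classes and Section 3 the priors. Section 4 states the results. Section 5 derives the posterior rates from three propositions, which are proved in the appendices.

## 2. Characterization of spatial heterogeneity

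### 2.1. Besov spaces with direction-dependent integrability

Throughout,
$$
\sigma_l\in(0,1],\qquad p_1,\dots,p_d,q\in[1,\infty],\qquad \max\{2,p_1,\dots,p_d\}\le p_0\le\infty,\qquad L>1 .
$$
Let $\Delta_{l,h}$ be the difference with step $h>0$ in direction $l$. Norms of differences are taken over the part of $\Omega$ where they are defined. The Besov norm of Liu and Ma (2024) and its first-difference counterpart are
$$
\|g\|_B=\|g\|_{p_0}+\sum_{l=1}^d\Big\|h^{-\sigma_l}\|\Delta^2_{l,h}g\|_{p_l}\Big\|_{L^q(dh/h)},\qquad
\|g\|_N=\|g\|_{p_0}+\sum_{l=1}^d\sup_{h>0}\frac{\|\Delta_{l,h}g\|_{p_l}}{h^{\sigma_l}}.
$$
We write $\mathcal G$ for the set of densities with $\|\sqrt f\|_B\le L$, or for the set with $\|\sqrt f\|_N\le L$. The results apply to both. The *Zygmund case* is the one in which the norm is $\|\cdot\|_B$ and some $\sigma_l=1$.

Put $\gamma_l=1/p_l-1/2$. The rates depend on
$$
s=\sum_{l=1}^d\frac1{\sigma_l}=\frac d{\bar\sigma},\quad
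\kappa=\sum_{l=1}^d\frac{(\gamma_l)_+}{\sigma_l},\quad
w=\sum_{l=1}^d\frac{(-\gamma_l)_+}{\sigma_l},\quad
u=(\kappa-1)_+,\quad \theta=\frac12-\frac1{p_0}.
$$
The setting of Liu and Ma has $\kappa=0$. Note that $-\gamma_l\le\theta$ for every $l$.

### 2.2. Dyadic averages

A dyadic box is a product of dyadic intervals. For $\mathbf j\in\mathbb N_0^d$, the *grid* $\mathbf j$ consists of the dyadic boxes with sides $2^{-j_l}$. Its cells have depth $|\mathbf j|=\sum_lj_l$. Let $E_{l,j}$ average over dyadic intervals of length $2^{-j}$ in direction $l$, and let $P_{\mathbf j}=\prod_lE_{l,j_l}$. These operators are contractions on every $L^p$.

Write $\omega_i(t)=\sup_{h\le t}\|\Delta^i_{l,h}g\|_{p_l}$. Jensen's inequality gives $\|g-E_{l,j}g\|_{p_l}\le2\omega_1(2^{-j})$. For the Besov norm we also use the standard embedding $\omega_2(t)\le C\|g\|_Bt^{\sigma_l}$ and Marchaud's inequality,
$$
\omega_1(t)\le Ct\Big(\|g\|_{p_l}+\int_t^1\omega_2(v)v^{-2}\,dv\Big).
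$$
See DeVore and Lorentz (1993, Chapter 2); the proofs are the same for partial differences. It follows that, uniformly over $\mathcal G$,
$$
\|g\|_{p_0}\le L,\qquad \|g-E_{l,j}g\|_{p_l}\le\Lambda2^{-j\sigma_l}\quad\text{for all }l,j. \tag{1}
$$
Here $\Lambda$ is a constant, except in the Zygmund case, where $\Lambda=C(1+j)$.

## 3. Prior distributions on trees and forests

A tree is obtained from $\Omega$ by repeatedly halving a box along a coordinate. Its *size* is its number of leaves. There are at most $(4d)^N$ trees of size $N$.

### 3.1. Optional Pólya tree

We use the prior of Wong and Ma (2010), with the hyperparameters of Liu and Ma (2024). A node of depth $j$ is split with probability $c_\tau2^{-\nu j}$, where $0<c_\tau\le1/2$ and $\nu\ge1$. The direction is uniform. The mass of the node is divided by an independent $\mathrm{Beta}(\alpha_0,\alpha_0)$ variable, with $0<\alpha_0<1$. The tree is almost surely finite, and the density is constant on its leaves. Call this prior $\pi_{\rm OPT}$.

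Liu and Ma truncate the tree at depth $\lfloor\log_2(n/\log n)\rfloor$. Our results hold for the untruncated prior. They also hold for the truncated prior when $\kappa=0$ or $p_0=\infty$, which covers their setting and all bounded classes. Section 4 shows that some such restriction is needed.

### 3.2. The Dirichlet prior

Under $\pi_{\rm Dir}$ (Lu et al., 2013; Liu et al., 2023), a tree of size $N$ has probability proportional to $e^{-\lambda N\log N}$, where $\lambda>0$. Its leaf probabilities are $\mathrm{Dirichlet}(\alpha_0,\dots,\alpha_0)$. Our results hold with or without truncation at size $\lfloor n/\log n\rfloor$.

### 3.3. Forest priors

A *forest* is a sum $F=F_1+\dots+F_J$, where each $F_i$ is constant on the leaves of a specified tree. Its size is the total number of leaves.

The prior $\pi_J$ is a density version of the sum-of-trees model (Chipman et al., 2010). Draw $J$ independent tree topologies as in the untruncated $\pi_{\rm OPT}$. Draw the leaf values independently and uniformly from $[-1,1]$, and draw $\xi$ uniformly from $(0,1)$. Set
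$$
f=\frac{\max(F,\xi)^2}{\int\max(F,\xi)^2}.
$$
Finally, let $\pi_\infty=\sum_{J\ge1}2^{-J}\pi_J$. A geometric prior on the number of trees was used by Ročková and van der Pas (2020). None of these priors depends on the parameters of $\mathcal G$.

## 4. Spatial adaptation properties

We call $\epsilon_n$ the *exact rate* of a prior over $\mathcal G$ if there are constants $0<c<M$ such that
$$
\sup_{f_0\in\mathcal G}\mathbb E_{f_0}\Pi\big(\rho(f,f_0)>M\epsilon_n\mid\mathcal Y_n\big)\to0,\qquad
\sup_{f_0\in\mathcal G}\mathbb E_{f_0}\Pi\big(\rho(f,f_0)>c\epsilon_n\mid\mathcal Y_n\big)\to1 .
$$
It is *exact up to logarithms* if this holds with $M$ and $1/c$ replaced by a power of $\log n$.

**Theorem 1** *The following hold under both $\pi_{\rm OPT}$ and $\pi_{\rm Dir}$.*

*(i) If $\kappa<1$, the exact rate is*
$$
(\log n/n)^{\bar\sigma/(2\bar\sigma+d)}.
$$
*In the Zygmund case, this rate is exact up to logarithms.*

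*(ii) If $\kappa\ge1$ and $p_0>2$, the rate $n^{-1/(2+s+(\kappa-1)/\theta)}$ is exact up to logarithms.*

The upper bounds use only (1), and do not need $\sigma_l\le1$. They therefore also apply to the Haar-coefficient Besov balls of Liu and Ma, which satisfy (1). A direction with $\sigma_l=\infty$ is simply never split.

The original depth truncation cannot be kept throughout (i). Take $d=1$, $\sigma_1=2/3$, $p_1=1$ and $p_0=2$, so that (i) gives $(\log n/n)^{2/7}$. The root density can have a bump of height $cn^{1/3}$ on $[0,1/n]$. Every density from the truncated prior is constant on that interval, so its error is at least $cn^{-1/6}$.

To describe forests, put $b_J=s$ for all $J\le\infty$ when $\kappa\le1$. When $\kappa>1$ and $p_0>2$, put
$$
b_J=s+\frac{u/\theta}{1+(w/u)+\dots+(w/u)^{J-1}},\qquad b_\infty=\lim_{J\to\infty}b_J=s+\frac{(u-w)_+}{\theta}. \tag{2}
$$
The exponent in both parts of Theorem 1 is $1/(2+b_1)$.

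**Theorem 2** *Assume $\kappa<1$ or $p_0>2$. For every $J\in\{1,2,\dots,\infty\}$, the rate $n^{-1/(2+b_J)}$ is exact up to logarithms under $\pi_J$.*

**Theorem 3** *Assume $\kappa<1$ or $p_0>2$. For all large $n$, every estimator $\hat f$, randomized or not, satisfies*
$$
\sup_{f_0\in\mathcal G}\mathbb P_{f_0}\big(\rho(\hat f,f_0)\ge cn^{-1/(2+b_\infty)}\big)\ge1/32 .
$$
*If instead $\kappa>1$ and $p_0=2$, the same holds with a constant radius $c$, so no estimator is uniformly consistent.*

A draw from the posterior is a randomized estimator. Hence $n^{-1/(2+b_\infty)}$ is the minimax rate up to logarithms, and (2) gives the following characterization.

**Corollary 4** *Assume $\kappa<1$ or $p_0>2$. The prior $\pi_\infty$ is minimax up to logarithms. Each of $\pi_{\rm OPT}$, $\pi_{\rm Dir}$ and $\pi_J$, $J<\infty$, is minimax up to logarithms if and only if*
$$
\kappa\le1\qquad\text{or}\qquad\max_{1\le l\le d}p_l\le2 .
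$$
*Otherwise $b_1>b_2>\dots>b_\infty$.*

The exponent in Theorem 3 is the Hellinger counterpart of the $L^2$ exponents of Goldenshluger and Lepski (2014) and Lepski (2015), and serves here as a benchmark. The condition $\kappa<1$ already appears among the sufficient conditions of Kerkyacharian et al. (2001) for kernel estimators. Theorem 1 shows that, for trees, $\kappa=1$ is the true boundary of the classical exponent.

The example in the introduction uses $\|\cdot\|_N$ with $\sigma_l=1$, $(p_1,\dots,p_4)=(1,1,1,\infty)$ and $p_0=\infty$. Then $s=4$ and $u=w=\theta=1/2$, so $b_J=4+1/J$.

The intuition behind the hierarchy is geometric. Taller and rarer features call for cells that are thinner in the directions with $p_l<2$, but longer in those with $p_l>2$. The ideal cells for different heights therefore cross, and one partition can contain both kinds only by cutting them into many pieces. A forest can assign a separate range of heights to each tree. Formula (2) comes from the best division into $J$ ranges.

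## 5. Outline of the proof

The first proposition converts approximation into posterior concentration, and also bounds the posterior size. A single tree counts as a forest with $J=1$.

**Proposition 5** *Let $\pi$ be a prior from Section 3. Fix finite $r'\ge r\ge2$ with $r'>2$, and let $n^{-1/2}\le\zeta_n\to0$ and $n^c\le N_n\le n$. Suppose that every $f_0\in\mathcal G$ has $\|g\|_{r'}\le C$ and admits a forest $F$ such that:*

- *its topology has positive prior probability, size at most $N_n$ and depth at most $C\log n$;*
- *its leaf values are bounded by $n^C$, and $\|g-F\|_r\le\zeta_n$.*

*Put*
$$
\eta_n^2=\frac{N_n\log n}{n}+\begin{cases}\zeta_n^2,&r>2,\\ \zeta_n^2\log^2n,&r=2.\end{cases}
$$
*Let $\bar N_n=Mn\eta_n^2/\log n$ for $\pi_{\rm OPT}$ and $\pi_{\rm Dir}$, and $\bar N_n=Mn\eta_n^2$ for the forest priors. For a large enough constant $M$,*
$$
\sup_{f_0\in\mathcal G}\mathbb E_{f_0}\Pi\Big(\text{size}>\bar N_n\ \text{ or }\ \rho^2(f,f_0)>M\bar N_n\frac{\log n}n\ \Big|\ \mathcal Y_n\Big)\to0 .
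$$

Approximating in $L^r$ with $r>2$ avoids the usual logarithmic loss in passing from Hellinger distance to Kullback–Leibler divergence. This is how we obtain the exact logarithm without bounding $f_0$ above or below.

From now on, $\epsilon=2^{-m}$ with $m\ge1$ real. We call a forest *moderate* if its depth is at most $Cm$ and its leaf values are bounded by $2^{Cm}$.

**Proposition 6** *Let $f_0\in\mathcal G$.*

*(a) Assume $\kappa<1$, and exclude the Zygmund case. For some $r>2$ depending only on the class, $\|g\|_r\le C$, and there is a moderate single tree $F$ of size at most $C\epsilon^{-s}$ with $\|g-F\|_r\le C\epsilon$. If $\kappa=0$ or $p_0=\infty$, its depth is at most $(2+s-c)m+C$.*

*(b) Assume $\kappa<1$ or $p_0>2$, and let $J\le\infty$. There is a moderate forest $F$ of size at most $Cm^2\epsilon^{-b_J}$ with $\|g-F\|_2\le Cm^2\epsilon$. It has $J$ trees if $J<\infty$, and $\lceil m\rceil$ trees otherwise. Moreover, $\|g\|_{r'}\le C$ for some fixed $r'>2$. If $J=1$ and either $\kappa=0$ or $p_0=\infty$, the depth is at most $(2+b_1)m+C$.*

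**Proposition 7** *Assume $\kappa<1$ or $p_0>2$, and let $\epsilon$ be small. In each case below there is $f_0\in\mathcal G$ such that $\|g-\max(F,\xi)\|_2\ge c\epsilon$ for all $\xi\in\mathbb R$ and all forests $F$ of the stated kind.*

*(a) Forests with any number of trees and size at most $c\epsilon^{-b_\infty}$.*

*(b) Forests with $J$ trees and size at most $cm^{-2d-2}\epsilon^{-b_J}$, where $J<\infty$ is fixed and $u,w>0$.*

We obtain posterior lower bounds by combining Proposition 7 with the bound on the posterior size. Heo and Jeong (2026) use the same general strategy for axis-aligned BART at rotated functions.

**Proof of Theorems 1 and 2** First consider Theorem 1(i) outside the Zygmund case. Let $\epsilon_n=(\log n/n)^{1/(2+s)}$, and apply Proposition 6(a) with $\epsilon=\epsilon_n$. Since $(2+s)m=\log_2(n/\log n)$, the tree respects the truncations allowed in Section 3 for large $n$. Proposition 5 applies with $\eta_n\asymp\epsilon_n$ and $\bar N_n\asymp\epsilon_n^{-s}$, and gives the upper bound.

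Next apply Proposition 7(a) with $\epsilon=c'\epsilon_n$, where $c'$ is so small that $c\epsilon^{-s}\ge\bar N_n$. Every tree density of size at most $\bar N_n$ is at distance at least $c\epsilon$ from the resulting $f_0$. Proposition 5 is uniform over $\mathcal G$, so the expected posterior mass of these trees tends to one. This is the lower bound.

In all remaining cases, put $b=b_J$, with $J=1$ for the two tree priors. Apply Proposition 6(b) with $\epsilon=n^{-1/(2+b)}\log n$. The allowed truncations are again respected. Proposition 5 with $r=2$ gives the upper bound, and $\bar N_n\le n^{b/(2+b)}(\log n)^C$.

For the lower bound, take $\epsilon=n^{-1/(2+b)}(\log n)^{-C'}$ with $C'$ large, and argue as above. Use Proposition 7(b) if $J<\infty$ and $u,w>0$. Otherwise $b=b_\infty$, and Proposition 7(a) applies. In both cases the root of a density from $\pi_J$ has the required form $\max(F,\xi)$, after rescaling $F$ and $\xi$. ■

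Theorem 3 is proved in Appendix C.2.

## 6. Discussion

A single Bayesian tree adapts to much more inhomogeneity than the condition $p\ge2$ allows, but its exponent depends on the directional indices only through $\min(p_l,2)$. Additional integrability becomes useful when several partitions are superposed. The number of trees then affects the exponent, even though the class has no additive structure.

Some questions remain open. We have not identified the power of the logarithm outside Theorem 1(i), and we make no claim at the boundary $\kappa=1$, $p_0=2$. Our lower bounds concern dyadic splits. Finally, the forest priors are not conjugate, and we have not studied computation for them.

## Appendix A. Proof of Proposition 5

We follow the testing method of Ghosal et al. (2000).

### A.1. Covering numbers

Let $\Theta_N$ be the set of densities with $\sqrt f=\max(F,\xi)$, for some $\xi\ge0$ and some forest $F$ of size at most $N$. It contains all tree densities of size at most $N$.

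**Lemma 8** *For $0<\eta\le1/2$, the set $\Theta_N$ is covered by $\exp\{CN\log(N/\eta)\}$ Hellinger balls of radius $\eta$.*

**Proof** There are at most $C^N$ forest topologies. Fix one. Then $F-\xi$ lies in a linear space $\mathcal V$ of dimension at most $N$, whose elements are constant on a product partition with at most $(2N)^d$ cells. The sets $\{v>0\}$, $v\in\mathcal V$, have VC dimension at most $N$. By Sauer's lemma there are at most $((2N)^d+1)^N$ of them.

If $\{F>\xi\}=S$, then $\sqrt f=\xi+(F-\xi)\mathbb 1_S$ lies in the $L^2$ unit sphere of $\mathbb R+\mathbb 1_S\mathcal V$. This space has dimension at most $N+1$, so any subset of its sphere has an $\eta$-net of size at most $(3/\eta)^{N+1}$. Multiply the three bounds. ■

### A.2. Decay of the priors

**Lemma 9** *The prior probability of size greater than $N$ is at most $Ce^{-cN\log N}$ for the two tree priors, and at most $Ce^{-cN}$ for the forest priors.*

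**Proof** For $\pi_{\rm Dir}$, use the count $(4d)^N$. For $\pi_{\rm OPT}$, note that a tree has at most $2\sqrt N$ nodes of depth less than $\frac12\log_2N$. A tree of large size $N$ therefore has at least $N/2$ internal nodes whose splitting probability is at most $N^{-\nu/2}$. Its probability is at most $N^{-\nu N/4}$, and the same count applies.

In particular, one tree has $\mathbb Ee^{c\cdot\text{size}}<2$ for small $c$. So the total size has a finite exponential moment under every $\pi_J$, including $\pi_\infty$. ■

### A.3. Prior thickness

Write $V(f_0,f)=\int f_0\log^2(f_0/f)$.

**Lemma 10** *Under the assumptions of Proposition 5, for large $n$ and all $f_0\in\mathcal G$,*
$$
\pi\big(\mathrm{KL}(f_0,f)+V(f_0,f)\le C\eta_n^2\big)\ge e^{-CN_n\log n}.
$$

**Proof** Write $\zeta=\zeta_n$ and $H=\max(F,\zeta)$, so that $\|H-g\|_r\le2\zeta$. Let $\mathcal U$ be the set of densities $\tilde H^2/\|\tilde H\|_2^2$ with $\|\tilde H-H\|_\infty\le\zeta/2$. For these, $|\|\tilde H\|_2-1|\le3\zeta$. Since $\|g\|_r\le C$, the root $\tilde g$ of any $f\in\mathcal U$ satisfies
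$$
\tilde g\ge\zeta/4,\qquad\|\tilde g-g\|_r\le C\zeta .
$$

*Divergences on $\mathcal U$.* Write $\mathrm{KL}=\int\{g^2\log(g^2/\tilde g^2)-g^2+\tilde g^2\}$. On $\{g\le2\tilde g\}$, this integrand and that of $V$ are at most $C(g-\tilde g)^2$. On $\{g>2\tilde g\}$, both are at most $Cg^2\log^2(4g/\zeta)$, and $g\le2|g-\tilde g|$.

If $r>2$, use $\log^2x\le Cx^{r-2}$ for $x\ge2$. The integral over $\{g>2\tilde g\}$ is then at most $C\zeta^{2-r}\|g-\tilde g\|_r^r\le C\zeta^2$.

If $r=2$, split that set at $g=n^D$, for a large constant $D$. The lower part contributes at most $C\zeta^2\log^2n$. The upper part contributes at most
$$
C\int_{g>n^D}g^2\log^2g\le Cn^{-D(r'-2)/2}\le C\zeta^2 .
$$
Thus $\mathrm{KL}+V\le C\eta_n^2$ on $\mathcal U$ in both cases.

*Mass of $\mathcal U$.* The topology of $F$ has probability at least $n^{-CN_n}$. For $\pi_{\rm Dir}$, this holds because the normalizing constant is bounded. For the other priors, each specified split has probability at least $n^{-C}$ and each stop at least $1/2$. Under $\pi_\infty$, the number of trees costs a further factor of at least $2^{-N_n}$. Now condition on the topology, and let $N\le N_n$ be its size.

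For the tree priors, the density $f^*=H^2/\|H\|_2^2$ has leaf probabilities at least $n^{-C}$. Leaf volumes are also at least $n^{-C}$. Hence, for a large constant $D$, any $f$ whose leaf probabilities are within $n^{-D}$ of those of $f^*$ satisfies $\|\sqrt f-\sqrt{f^*}\|_\infty\le\zeta/4$. It lies in $\mathcal U$, with $\tilde H=\|H\|_2\sqrt f$.

Under $\pi_{\rm OPT}$, it suffices that the $N-1$ splitting proportions be within $n^{-D-1}$ of their targets. Under $\pi_{\rm Dir}$, it suffices that the first $N-1$ leaf probabilities be that close. These parameter boxes lie inside the parameter spaces, and the joint prior densities are at least $c^N$ because $\alpha_0<1$. Their probability is at least $n^{-CN}$.

For a forest prior, multiply $(F,\zeta)$ by $n^{-D}$, with $D$ so large that all parameters lie in $[-1/2,1/2]$. This does not change the density. Perturbing each parameter by at most $n^{-D}\zeta/(2N)$ keeps the density in $\mathcal U$, and this event has probability at least $n^{-CN}$. ■

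### A.4. Completion of the proof

Lemma 8.1 of Ghosal et al. (2000) states that, for $B=\{\mathrm{KL}\le\eta^2,\ V\le\eta^2\}$,
$$
\mathbb P_{f_0}\Big(\int\prod_{i=1}^n\frac f{f_0}(Y_i)\,d\pi\le\pi(B)e^{-2n\eta^2}\Big)\le\frac1{n\eta^2}.
$$
By Lemma 10, the posterior denominator is thus at least $e^{-C_1n\eta_n^2}$, except with probability $O(1/(n\eta_n^2))=o(1)$.

Put $\varrho^2=M\bar N_n\log n/n$. By Lemma 8, the set $\{f\in\Theta_{\bar N_n}:\rho(f,f_0)>\varrho\}$ is covered by $e^{C\bar N_n\log n}$ balls of radius $\varrho/2$ with centers in the set. Each ball is convex and at distance at least $\varrho/2$ from $f_0$. By the Le Cam–Birgé theorem (Ghosal et al., 2000, Section 7), it can be tested against $f_0$ with both errors at most $e^{-n\varrho^2/8}$.

Take the maximum of these tests. By Fubini's theorem, the expectation in Proposition 5 is at most
$$
o(1)+e^{C\bar N_n\log n-n\varrho^2/8}+e^{C_1n\eta_n^2}\big\{e^{-n\varrho^2/8}+\pi(\text{size}>\bar N_n)\big\}.
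$$
Since $\bar N_n\ge n^c$, Lemma 9 bounds the last probability by $Ce^{-cMn\eta_n^2}$. For large $M$, all terms tend to zero uniformly over $\mathcal G$. ■

## Appendix B. Approximation results

### B.1. Thresholding along a sequence of grids

We choose a separate grid for each error height and apply Markov's inequality in each direction. This device goes back to the bandwidth analysis of Kerkyacharian et al. (2001). The grids in the next lemma need not be nested.

**Lemma 11** *Fix $2\le a<\infty$. Suppose the grids $\mathbf j(0),\dots,\mathbf j(K)$ satisfy*
$$
\sigma_lj_l(k)\ge m+k(1/p_l-1/a), \tag{3}
$$
*and that (1) holds with the same $\Lambda$ at all their levels. Put $G_k=P_{\mathbf j(k)}g$, $\delta_k=d\Lambda\epsilon2^{k/a}$, and*
$$
B_k=\{|G_k-G_{k-1}|>2\delta_k\},\qquad F=G_0+\sum_{k=1}^K(G_k-G_{k-1})\mathbb 1_{B_k}.
$$
*Then $\mu(B_k)\le3d2^{-k}$, $\|F-G_K\|_\infty\le C_a\delta_K$, and*
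$$
\mu(|g-F|>C_a\delta_k)\le4d2^{-k},\qquad0\le k\le K. \tag{4}
$$

**Proof** We have
$$
g-G_k=\sum_{l=1}^d\Big(\prod_{l'<l}E_{l',j_{l'}(k)}\Big)(g-E_{l,j_l(k)}g).
$$
By (1) and (3), the $l$th term has $L^{p_l}$ norm at most $(\delta_k/d)2^{-k/p_l}$. Its absolute value therefore exceeds $\delta_k/d$ on a set of measure at most $2^{-k}$, which is null if $p_l=\infty$. Thus $\mu(|g-G_k|>\delta_k)\le d2^{-k}$, and the bound on $\mu(B_k)$ follows.

Outside $\bigcup_{i>k}B_i$, the difference $G_k-F$ is the sum of the discarded increments with index $i\le k$. Its absolute value is at most $2\sum_{i\le k}\delta_i\le C\delta_k$. The union has measure at most $3d2^{-k}$, and is empty for $k=K$. The remaining claims follow. ■

We also use a standard construction from tree approximation (Cohen et al., 2001). Suppose finitely many cells are marked in a *nested* sequence of grids. Choose one splitting direction for each depth, so that the successive full splits pass through all these grids. Then split exactly the proper ancestors of the marked cells. Every marked cell becomes a node, so any linear combination of their indicators is constant on the leaves.

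In this tree, a marked cell of depth $D$ adds at most $D$ leaves. If a whole initial grid of depth $D_0$ is already present, it adds at most $D-D_0$.

Finally, $\|P_{\mathbf j}g\|_\infty\le2^{|\mathbf j|}$, because $\|g\|_1\le1$. The constructions below have depth $O(m)$ and $O(m)$ nonzero increments, so they are moderate.

### B.2. Proof of Proposition 6(a)

Choose $a>2$ such that $\kappa_a=\sum_l(1/p_l-1/a)_+/\sigma_l<1$. The grids
$$
j_l(k)=\big\lceil\{m+k(1/p_l-1/a)_+\}/\sigma_l\big\rceil
$$
are nested and satisfy (3). Since $|\mathbf j(k)|\le sm+\kappa_ak+d$, the set $B_k$ consists of at most $C\epsilon^{-s}2^{-(1-\kappa_a)k}$ cells of grid $\mathbf j(k)$. In particular, it is empty for $k>sm/(1-\kappa_a)+C$.

Hence $F$ does not depend on $K$ once $K$ is large, and (4) holds for all $k$. For $2<r<a$,
$$
\|g-F\|_r^r\le C\sum_{k\ge0}\delta_k^r2^{-k}\le C\epsilon^r .
$$
Mark all cells of grid $\mathbf j(0)$ and the cells of each $B_k$. The resulting tree has size at most
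$$
C\epsilon^{-s}\Big(1+\sum_{k\ge1}(k+d)2^{-(1-\kappa_a)k}\Big)\le C\epsilon^{-s},
$$
and depth at most $sm/(1-\kappa_a)+C$. Taking $m=1$ shows that $\|g\|_r\le C$.

If $\kappa=0$, choose $a$ so close to 2 that $s/(1-\kappa_a)<s+1$. If $p_0=\infty$, then $|G_k-G_{k-1}|\le L$, so $B_k$ is empty for $k>am+C$. The depth is then at most $(s+a\kappa_a)m+C$, and $a\kappa_a<2$ for $a$ close to 2. This proves the depth claim. ■

### B.3. Proof of Proposition 6(b)

We may assume $p_0>2$. Indeed, if $p_0=2$, then $\kappa<1$. Decreasing all $\sigma_l$ slightly preserves this inequality and makes $\Lambda$ constant in (1). Section B.2 then gives $\|g\|_r\le C$ for some $r>2$. We return to the original $\sigma_l$ and replace $p_0$ by $r$, which leaves $b_J=s$ unchanged.

Let $I=\{l:p_l\le2\}$, $a=2$ and $K=\lfloor m/\theta\rfloor$. For a finite number $J$ of trees, choose points $0=t_0\le t_1\le\dots\le t_J=1/\theta$. Let $i(k)$ be the least $i\ge1$ with $k\le t_im$, and define
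$$
j_l(k)=\begin{cases}\lceil(m+\gamma_lk)/\sigma_l\rceil,&l\in I,\\ \lceil m(1+\gamma_lt_{i(k)-1})/\sigma_l\rceil,&l\notin I.\end{cases}
$$
These levels are nonnegative, because $-\gamma_l\le\theta$. They satisfy (3), because $k\ge t_{i(k)-1}m$ and $\gamma_l<0$ outside $I$. They are at most $Cm$, so we can take $\Lambda\le Cm$ in every case.

*Error.* Let $S=\{|g-F|>C_a\delta_K\}$. By (4),
$$
\int_{S^c}|g-F|^2\le C\sum_{k\le K}\delta_k^22^{-k}\le Cm^3\epsilon^2 .
$$
Also $\mu(S)\le C2^{-K}$. Hölder's inequality and Lemma 11 give
$$
\|(g-F)\mathbb 1_S\|_2\le\|g-G_K\|_{p_0}\,\mu(S)^\theta+C\delta_K\,\mu(S)^{1/2}\le Cm\epsilon .
$$

*Size.* Assign $G_0$ to tree 1, and the $k$th thresholded increment to tree $i=i(k-1)$. This increment is constant on the grid $\mathbf j(k)\vee\mathbf j(k-1)$, which has the levels of $\mathbf j(k)$ on $I$ and those of $\mathbf j(k-1)$ outside $I$. The grids assigned to one tree are therefore nested. The depth of this grid is at most
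$$
sm+\kappa k-wt_{i-1}m+d. \tag{5}
$$
Since $k\le t_im+1$ and $\mu(B_k)\le C2^{-k}$, the set $B_k$ has at most $C2^{m(s+ut_i-wt_{i-1})}$ cells. Each adds at most $Cm$ leaves. The total size is thus at most
$$
J+Cm^2\,2^{m\max_i(s+ut_i-wt_{i-1})}, \tag{6}
$$
with $C$ independent of $J$.

If $u=0$, the maximum in (6) equals $s$. If $u>0$, choose
$$
t_i=\frac{b_J-s}{u}\sum_{k=0}^{i-1}(w/u)^k,\qquad\text{so that}\qquad t_J=\frac1\theta,\quad s+ut_i-wt_{i-1}=b_J . \tag{7}
$$
For the case $J=\infty$ of the proposition, use $\lceil m\rceil$ trees and equally spaced $t_i$. The maximum is then at most $b_\infty+u/(\theta m)$. In every case (6) gives the stated size.

Finally, (5) bounds the depth by $(s+\kappa/\theta)m+d$. This is at most $(2+b_1)m+d$ if $\kappa=0$ or $\theta=1/2$. ■

## Appendix C. Lower bounds

### C.1. Layers of bumps

Let $\psi(x)=x^3(1-x)^3$ on $[0,1]$, and $\Psi(y)=\prod_l\psi(y_l)$. For a box $A$, let $\Psi_A$ be $\Psi$ transported to $A$ by translating and rescaling the coordinates, and extended by zero. It is twice continuously differentiable, and $0\le\Psi_A\le1$.

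For $t\ge0$ with $t\theta\le1$, define the grid $\mathbf j[t]$ by
$$
j_l[t]=\lfloor m(1+\gamma_lt)/\sigma_l\rfloor,\qquad\text{so that}\qquad|\mathbf j[t]|=m\{s+(\kappa-w)t\}+O(1). \tag{8}
$$
A *layer of index $t$* is a function
$$
\phi=\epsilon2^{tm/2}\sum_{A\in\mathcal C}\Psi_A,
$$
where $\mathcal C$ is a disjoint family of cells of this grid, or halves of cells, of total volume at most $2^{-tm}$.

**Lemma 12** *Fix $J\ge0$. There is $c_0>0$, independent of $m$ and of the indices, such that for any layers $\phi_0,\dots,\phi_J$ the function*
$$
g=\frac{1+c_0\sum_i\phi_i}{Z},\qquad Z=\Big\|1+c_0\sum_i\phi_i\Big\|_2, \tag{9}
$$
*satisfies $g^2\in\mathcal G$ and $1\le Z\le2$.*

**Proof** A layer has $\|\phi\|_{p_0}\le\epsilon2^{tm\theta}\le1$. Write $j_l=j_l[t]$. For $k=0,1,2$,
$$
\|\partial_l^k\phi\|_{p_l}\le C2^{-m(1+\gamma_lt)}2^{kj_l}\le C2^{(k-\sigma_l)j_l}.
$$
Hence $\|\Delta^k_{l,h}\phi\|_{p_l}\le C2^{-\sigma_lj_l}\min\{1,(2^{j_l}h)^k\}$ for $k=1,2$. Since $0<\sigma_l\le1$, both $\|\phi\|_B$ and $\|\phi\|_N$ are bounded. The constant function 1 has norm $1<L$, and $Z\ge1$ because layers are nonnegative. Any small enough $c_0$ works. ■

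### C.2. Proof of Theorem 3

Select $N=\lfloor2^{|\mathbf j[t]|-tm}\rfloor$ cells of grid $\mathbf j[t]$. By (8),
$$
N\asymp2^{m\{s+(\kappa-1-w)t\}} \tag{10}
$$
whenever the right side is large. Halve each selected cell. For $z\in\{0,1\}^N$, put a bump on the half chosen by the corresponding bit, and let $f_z\in\mathcal G$ be the density given by (9) with this one layer. The normalizer $Z$ does not depend on $z$. Thus
$$
\rho^2(f_z,f_{z'})=\beta\,d_H(z,z'),\qquad\beta\asymp\epsilon^2/N,
$$
where $d_H$ is the Hamming distance.

Suppose $n\beta\le1$. Neighboring product measures then have Hellinger affinity $(1-\beta/2)^n\ge1/2$, so the integral of their minimum is at least $1/8$. Assouad's lemma (Tsybakov, 2009, Section 2.7) gives $\max_z\mathbb E_zd_H(\hat z,z)\ge N/16$ for every estimator $\hat z$. For some $z$, therefore, $d_H(\hat z,z)\ge N/32$ with probability at least $1/32$. Taking $f_{\hat z}$ to be a member of the family nearest to $\hat f$, we get $\rho(\hat f,f_z)\ge\frac12\rho(f_{\hat z},f_z)\ge c\epsilon$ on that event.

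For the first assertion, use
$$
t=0\ \text{ if }u\le w,\qquad t=1/\theta\ \text{ if }u>w. \tag{11}
$$
Then $N\asymp\epsilon^{-b_\infty}$, and $n\beta\le1$ for $\epsilon=cn^{-1/(2+b_\infty)}$.

For the second assertion, $\theta=w=0$ and $\kappa>1$. Fix $m=1$. By (10), we can take $t$ so large that $n\beta\le1$. ■

### C.3. A local obstruction

Given a forest and a dyadic box $A$, call a point $y\in A$ *unresolved* if no leaf $R$ of any tree satisfies $y\in R\subset A$. The next lemma allows arbitrary cancellation between trees.

**Lemma 13** *For every $\alpha\in(0,1)$ there is $\eta>0$ with the following property. For every dyadic box $A$, forest $F$ and $\xi\in\mathbb R$, the unresolved points at which $|\max(F,\xi)-\Psi_A|\le\eta$ have measure at most $\alpha\mu(A)$.*

**Proof** Since $\Psi$ is a nonconstant polynomial, its distribution under $\mu$ has no atoms. Thus $\sup_\xi\mu(|\Psi-\xi|\le\eta)\le\alpha/2$ for small $\eta$. It remains to show that the set $W$ of unresolved points with $|F-\Psi_A|\le\eta$ has measure at most $\alpha\mu(A)/2$. Suppose not.

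Draw $y^0,y^1$ independently and uniformly from $A$. For $e\in\{0,1\}^d$, put $y^e=(y_1^{e_1},\dots,y_d^{e_d})$. Applying Cauchy–Schwarz once in each coordinate gives the standard box inequality
$$
\mathbb P(y^e\in W\text{ for all }e)\ge\{\mu(W)/\mu(A)\}^{2^d}\ge(\alpha/2)^{2^d}.
$$

On this event, consider a leaf $R$ containing some $y^e$. It is not contained in $A$. Intersecting dyadic intervals are nested, so some side of $R$ contains the corresponding side of $A$. On $A$, the function $\mathbb 1_R$ does not depend on that coordinate, and hence $\sum_e(-1)^{|e|}\mathbb 1_R(y^e)=0$. This also holds for leaves containing none of the points. Therefore $\sum_e(-1)^{|e|}F(y^e)=0$, and
$$
\Big|\sum_e(-1)^{|e|}\Psi_A(y^e)\Big|\le2^d\eta .
$$
In rescaled coordinates, the sum equals $\prod_l\{\psi(y_l^0)-\psi(y_l^1)\}$. It is almost surely nonzero, and its law does not depend on $A$. For small $\eta$, the last inequality thus has probability less than $(\alpha/2)^{2^d}$, a contradiction. ■

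**Proof of Proposition 7(a)** Take $t$ as in (11). Use one layer with a bump on each of the $N\asymp\epsilon^{-b_\infty}$ cells selected in Section C.2, and define $g$ by (9). These cells have total volume of order $2^{-tm}$. Put $\delta=\epsilon2^{tm/2}$.

If $F$ has at most $N/2$ leaves, at least half of the cells contain no leaf. In each such cell, apply Lemma 13 with $\alpha=1/2$ to the forest $(ZF-1)/(c_0\delta)$ and the constant $(Z\xi-1)/(c_0\delta)$. We obtain $|g-\max(F,\xi)|\ge c\delta$ on at least half of the cell. The squared error is at least $c\delta^22^{-tm}=c\epsilon^2$. ■

### C.4. Proof of Proposition 7(b)

We construct $J+1$ layers on nested sets, and show that $J$ small trees must leave a fixed fraction of some layer unresolved. Throughout, $m$ is large.

Take $t_0,\dots,t_J$ from (7). Since $u,w>0$, the gaps $\beta_i=t_i-t_{i-1}$ are positive. With $I=\{l:p_l\le2\}$, put
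$$
\mathbf j^i=\mathbf j[t_i],\qquad v_i=\sum_{l\in I}j^i_l,\qquad k_i=\lceil t_im\rceil,\qquad T=(d+1)\log_2m .
$$

*Step 1: nested, evenly spread sets.* We impose linear conditions on binary digits, as in the construction of digital nets (Niederreiter, 1992). For $1\le i\le J$, let *block $i$* of a point $y$ consist of the digits of $y_l$, $l\in I$, in positions $j_l^{i-1}+1,\dots,j_l^i$. Its length is
$$
v_i-v_{i-1}=\kappa\beta_im+O(1). \tag{12}
$$
A *tail* of the block is a subset obtained by deleting an initial segment of its digits in each coordinate. There are at most $(Cm)^d$ tails. Call a tail *long* if it has at least $k_i-k_{i-1}+T$ digits. The whole block is long, because $\kappa>1$.

Consider a uniformly random matrix over $\mathbb F_2$, with $k_i-k_{i-1}$ rows and one column for each digit of block $i$. By a union bound over nonzero combinations of rows, its restriction to a given long tail fails to have full row rank with probability at most $2^{-T}$. Since $(Cm)^d2^{-T}<1$, we can fix a matrix $H_i$ that has full row rank on every long tail.

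Let $S_0=\Omega$, and let $S_i$ consist of the points of $S_{i-1}$ whose block $i$ lies in the kernel of $H_i$. Then $\mu(S_i)=2^{-k_i}$, and $S_i$ is a union of cells of grid $\mathbf j^i$. Call these the *$i$-cells*, and let $Q_i$ be the uniform distribution on $S_i$.

Let $\phi_i$ be the layer of index $t_i$ with a bump on every $i$-cell. Its amplitude is $\delta_i=\epsilon2^{t_im/2}$. Define $g$ by (9).

*Step 2: types of boxes.* For a dyadic box $R$ with sides $2^{-a_l}$, put $v(R)=\sum_{l\in I}a_l$. For $i<J$, say that $R$ has *type $i$* if it is contained in an $i$-cell and
$$
v(R)\le v_i+u\beta_{i+1}m-2T. \tag{13}
$$
Say that $R$ has type $J$ if it is contained in a $J$-cell.

A box has at most one type. Indeed, if it lies in an $i'$-cell with $i'>i$, then $v(R)\ge v_{i+1}$, which contradicts (13) by (12).

We claim that
$$
Q_J(R)=Q_i(R)\qquad\text{whenever $R$ has type }i. \tag{14}
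$$
This is trivial for $i=J$, so let $i<J$. Membership in $R$ fixes the first $a_l$ digits of each $y_l$ and leaves the others free. The free digits of each block form a tail.

At most $v(R)-v_i$ digits of block $i+1$ are fixed. By (12), (13) and $\kappa-u=1$, at least $\beta_{i+1}m+2T-O(1)$ are free. So this tail is long.

Let $I'\subset I$ be the set of coordinates with a free digit in block $i+1$, and put $\kappa'=\sum_{l\in I'}\gamma_l/\sigma_l$. These coordinates supply at most $\kappa'\beta_{i+1}m+d$ digits to that block, so $\kappa'>1$. All their later digits are free. Each block $i'>i+1$ therefore has at least $\kappa'\beta_{i'}m-d$ free digits. As $\kappa'$ takes only finitely many values, these tails are long for large $m$, uniformly in $R$.

For a uniform point of $R$, the blocks are independent. By the rank property, the condition on each block $i'>i$ holds with probability $2^{-(k_{i'}-k_{i'-1})}$. Hence $\mu(R\cap S_J)=2^{k_i-k_J}\mu(R)$, which proves (14).

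*Step 3: one layer is partly unresolved.* Let $F$ have $J$ trees, and count its leaves with multiplicity. The leaves of each tree partition $\Omega$. By Step 2,
$$
\sum_{i=0}^J\ \sum_{\text{leaves $R$ of type }i}Q_i(R)\le\sum_{\text{leaves }R}Q_J(R)=J .
$$
Fix an $i$ for which the inner sum is at most $J/(J+1)$.

Consider a leaf that lies in an $i$-cell but does not have type $i$. Then $i<J$ and (13) fails. By (7) and (8),
$$
Q_i(R)\le2^{k_i-|\mathbf j^i|-u\beta_{i+1}m+2T}\le Cm^{2d+2}\,2^{-m(s+ut_{i+1}-wt_i)}=Cm^{2d+2}\epsilon^{b_J}.
$$
Put $\alpha=1/(4J+4)$. If the size of $F$ is at most $cm^{-2d-2}\epsilon^{-b_J}$ with $c$ small, these leaves have total $Q_i$-mass at most $\alpha$. The points that are unresolved in their $i$-cell thus have $Q_i$-mass at least
$$
1-\frac J{J+1}-\alpha=3\alpha .
$$

*Step 4: the error.* Let $\eta$ be given by Lemma 13 for this $\alpha$, and put $S_{J+1}=\emptyset$. For large $m$, we have $Q_i(S_{i+1})\le\alpha$ and $\sum_{i'<i}\delta_{i'}/\delta_i\le\eta/2$. The layers after $\phi_i$ vanish outside $S_{i+1}$. Hence, for every $i$-cell $A$,
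$$
\Big|\frac{Zg-1}{c_0\delta_i}-\Psi_A\Big|\le\frac\eta2\qquad\text{on }A\setminus S_{i+1}.
$$
Apply Lemma 13 in each $i$-cell to $(ZF-1)/(c_0\delta_i)$ and $(Z\xi-1)/(c_0\delta_i)$. From the unresolved points, remove $S_{i+1}$ and the exceptional sets of that lemma. A set of $Q_i$-mass at least $\alpha$ remains, and on it
$$
|g-\max(F,\xi)|\ge\frac{c_0\delta_i\eta}{2Z}.
$$
Since $\delta_i^2\mu(S_i)\ge\epsilon^2/2$, we conclude that $\|g-\max(F,\xi)\|_2\ge c\epsilon$. ■
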